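\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}

\title{Stability Criteria for Risk Sensitive Filtering\\ with Randomly Delayed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability criterion of Tiwari and Bhaumik for the risk sensitive Kalman filter (RSKF) requires bounded states, a small model uncertainty and measurements without delay. This paper treats linear Gaussian systems with an invertible, uniformly observable and controllable nominal model, whose measurements arrive with bounded independent delays and without time stamps. We give a necessary and sufficient condition for the mean square stability of the RSKF, provided the risk parameter keeps a fixed relative margin from its upper limit and the probability of no delay stays away from zero. The delay compensating version of the filter is proved stable for exponentially stable nominal models with mean square bounded actual states, under an explicit margin. We then study all estimators for an exactly known time invariant model with transition matrix $A$ and one step delays of probability $\alpha\in(0,1)$. An exponential quadratic moment of the error can be kept bounded if and only if $A^k$ converges. The same condition decides whether a mean square stable affine estimator exists. For $p\ge1$, the $p$th moment diverges for every estimator if $\rho(A)^p\min(\alpha,1-\alpha)>1$. A nonlinear estimator keeps it bounded under the reverse strict inequality, provided subsampling hides no unstable mode. This threshold is extended to longer delays and to a delay law known only up to a finite set.
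\end{abstract}

\section{Introduction}

The Kalman filter has a bounded error whenever the underlying linear Gaussian system is uniformly observable and controllable \cite{jazwinski,anderson}. This guarantee has to be reexamined when the measurements pass through a network. For time stamped packets, the works in \cite{schenato,zhang} design estimators for random delays and prove their stability. For lost packets, there is a critical arrival probability \cite{sinopoli}, which is characterized in \cite{park}. The authors of \cite{lin} show that hiding the losses from the estimator does not change the critical value for almost sure stability. For delays that the estimator does not observe, linear minimum variance filters are derived in \cite{ray,sun}, and the stability conditions in \cite{ray} are conjectured.

A second difficulty is that the process model may be inaccurate. Risk sensitive filters address it by penalizing the exponential of the squared error \cite{speyer,boel}. Their convergence for time invariant models without delay is studied in \cite{levy,zorzi}. Tiwari and Bhaumik \cite{tiwari} combine model uncertainty with one step random delays and derive a filter that we call the RSKF-RD. Their stability theorem \cite[Theorem~5]{tiwari} concerns the risk sensitive Kalman filter (RSKF) without delay. Besides uniform observability and controllability, it assumes bounded states and
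\begin{equation}\label{old}
-\I<O_{k,k-l}^{-1}\Delta O_{k,k-l}<\I,
\end{equation}
where $O_{k,k-l}$ is the nominal observability Gramian and $\Delta O_{k,k-l}$ is a perturbation due to the uncertainty. Stability under delay is supported there by a conjecture, in which the delayed noise is treated as white. A condition of the form (\ref{old}) is also used in the recent extension to singular systems with round-robin scheduling \cite{goel}. These works do not determine when a risk sensitive filter, or any other estimator, can be stable under unobserved delays.

We study this question for systems satisfying Assumption~\ref{as1} below. The obstruction turns out to be a symmetry. Advancing the trajectory by one step and lengthening every delay by one step leaves the received data unchanged. This is harmless while the increments of the state are bounded, and it limits every estimator once they grow.

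The paper makes three contributions.
\begin{enumerate}
\item[(i)] For time varying uncertain systems, it replaces (\ref{old}) and the bounded state assumption by a necessary and sufficient condition for the mean square stability of the RSKF, valid under delays (Theorem~\ref{main}). The risk parameter must keep a margin, which cannot be omitted, and necessity requires the probability of no delay to stay away from zero. The RSKF-RD is proved stable for exponentially stable nominal models with bounded actual states, under an explicit margin (Theorem~\ref{rd}).
\item[(ii)] For time invariant systems without uncertainty and with identically distributed delays, it determines exactly when some estimator has a bounded exponential quadratic error moment, and when some affine estimator is mean square stable. The RSKF succeeds in all these cases (Theorem~\ref{dich}).
\item[(iii)] For time invariant systems, it gives a closed form threshold for each moment of order $p\ge1$, with the delay law known up to a finite set (Theorem~\ref{thr}). The threshold is attained when subsampling hides no unstable mode. Boundedness exactly at the threshold is left open.
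\end{enumerate}

Section~2 describes the model and the filters, and Section~3 analyzes their stability. Section~4 deals with the existence of a risk sensitive stable estimator. The moment threshold is presented in Section~5. Section~6 applies the results to three problems, and Section~7 concludes.

\section{Risk sensitive filtering for an uncertain system with random delays}

\subsection{System model}
Consider the following system, started at time $-D$:
\begin{equation}\label{sys}
x_k=(A_{k-1}+\Delta A_{k-1})x_{k-1}+w_{k-1},\qquad z_k=C_kx_k+v_k .
\end{equation}
Here $x_k\in\mathbb{R}^n$, and $\Delta A_k$ is deterministic and unknown. The state $x_{-D}$ is Gaussian with positive definite covariance, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$. The estimator receives
\begin{equation}\label{meas}
y_k=z_{k-d_k},\qquad d_k\in\{0,\dots,D\},\quad k\ge1,
\end{equation}
and does not observe $d_k$. The variables $x_{-D}$, $w_k$, $v_k$ and $d_k$ are all mutually independent. The model of \cite{ray,tiwari} is the case $D=1$, with latency probability $\alpha_k=\Prob(d_k=1)$.

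For $j\le k$, write $A_{k,j}=A_{k-1}\cdots A_j$, with $A_{k,k}=\I$, and $A_{j,k}=A_{k,j}^{-1}$. The following assumption holds throughout. It involves the nominal model only.

\begin{assum}\label{as1}
The sequences $A_k$, $A_k^{-1}$, $C_k$, $Q_k$, $R_k$ and $R_k^{-1}$ are bounded. There are $l\ge1$ and $c>0$ such that, for all $k\ge l$,
\begin{equation}\label{gram}
\sum_{i=k-l}^kA_{i,k}^\top C_i^\top R_i^{-1}C_iA_{i,k}\ge c\I,\qquad
\sum_{i=k-l+1}^kA_{k,i}Q_{i-1}A_{k,i}^\top\ge c\I .
\end{equation}
\end{assum}

Below, $c$ and $\kappa$ are positive deterministic constants that do not depend on $k$ and may change from line to line. We put $\omega_k=w_k+\Delta A_kx_k$, which is a Gaussian vector.

\subsection{Filter recursion}
Fix $\hat x_0$, $\Sigma_0>0$ and design values $a_k\in[0,1]$ of the latency probability. Let $H_k=(1-a_k)C_kA_{k-1}+a_kC_{k-1}$ and $\Gamma_k=C_{k-1}-C_kA_{k-1}$. After the prediction step is substituted in the update, the RSKF-RD of \cite[Theorems~1 and~4]{tiwari} reads
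\begin{equation}\label{filter}
\begin{split}
\Pi_{k-1}&=(\Sigma_{k-1}^{-1}-2\mu_{k-1}\I)^{-1},\\
\Xi_k&=(1-a_k)R_k+a_kR_{k-1}\\
&\quad+a_k(1-a_k)\big[\Gamma_k(\Pi_{k-1}+\hat x_{k-1}\hat x_{k-1}^\top)\Gamma_k^\top+C_kQ_{k-1}C_k^\top\big],\\
\Sigma_k^{yy}&=H_k\Pi_{k-1}H_k^\top+(1-a_k)^2C_kQ_{k-1}C_k^\top+\Xi_k,\\
K_k&=\big[A_{k-1}\Pi_{k-1}H_k^\top+(1-a_k)Q_{k-1}C_k^\top\big](\Sigma_k^{yy})^{-1},\\
\hat x_k&=A_{k-1}\hat x_{k-1}+K_k(y_k-H_k\hat x_{k-1}),\\
\Sigma_k&=A_{k-1}\Pi_{k-1}A_{k-1}^\top+Q_{k-1}-K_k\Sigma_k^{yy}K_k^\top .
\end{split}
\end{equation}
The RSKF is the case $a_k\equiv0$, still driven by the received data $y_k$. The risk parameter $\mu_k\ge0$ may be any measurable function of $y_{1:k}$ such that
\begin{equation}\label{margin}
2\mu_k\Sigma_k\le\theta\I\quad\text{for a fixed }\theta\in[0,1).
\end{equation}
This makes precise the tolerance recommended in \cite[Section~3.2]{tiwari}. It gives $\Sigma_k\le\Pi_k\le\Sigma_k/(1-\theta)$, and hence
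\begin{equation}\label{open}
\Sigma_k\le(1-\theta)^{-1}A_{k-1}\Sigma_{k-1}A_{k-1}^\top+Q_{k-1}.
\end{equation}
Let $F_k=A_{k-1}-K_kH_k$, $G_k=\I-(1-a_k)K_kC_k$ and $e_k=x_k-\hat x_k$. Expanding the products shows that
\begin{align}
\Sigma_k&=F_k\Pi_{k-1}F_k^\top+G_kQ_{k-1}G_k^\top+K_k\Xi_kK_k^\top,\label{joseph}\\
e_k&=F_ke_{k-1}+\omega_{k-1}-K_k(y_k-H_kx_{k-1}).\label{err}
\end{align}
If $u^\top\Sigma_ku=0$, then (\ref{joseph}) gives $K_k^\top u=F_k^\top u=0$, so $A_{k-1}^\top u=0$ and $u=0$. Thus $\Sigma_k>0$, and the recursion is well defined.

\subsection{Notions of stability}
An \emph{estimator} is any sequence of measurable functions $\hat x_k$ of $y_{1:k}$. It is \emph{mean square stable} if $\sup_k\E|e_k|^2<\infty$. It is \emph{risk sensitive stable} if $\sup_k\E\exp(\mu|e_k|^2)<\infty$ for some $\mu>0$. The expectations are taken under the actual system and include the average over the measurements.

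We use the norm $\|X\|_\psi=\inf\{t>0:\E\exp(|X|^2/t^2)\le2\}$. A bound on $\|e_k\|_\psi$ implies risk sensitive stability. Every Gaussian vector satisfies $\|X\|_\psi^2\le\kappa\E|X|^2$.

\section{Stability of the risk sensitive filters}

The first two lemmas adapt the classical Lyapunov argument for the Kalman filter \cite{anderson} to the data dependent recursion (\ref{filter}).

\begin{lem}\label{adj}
If vectors $u_j$, $g_j$ satisfy $u_{j-1}=A_{j-1}^\top u_j+g_j$ for $1\le j\le k$, then
\[
\sum_{j=0}^k|u_j|^2\le\kappa\Big(|u_0|^2+\sum_{j=1}^k\big(u_j^\top Q_{j-1}u_j+|g_j|^2\big)\Big).
\]
\end{lem}
\begin{proof}
For $0\le j-i\le l$ we have $|u_i-A_{j,i}^\top u_j|\le\kappa\sum_{i<m\le j}|g_m|$. For $j\ge l$, the second inequality in (\ref{gram}) therefore gives
\[
|u_j|^2\le\kappa\sum_{i=j-l+1}^j\big(u_i^\top Q_{i-1}u_i+|g_i|^2\big).
\]
For $j<l$, the invertibility of $A_{j,0}$ gives $|u_j|^2\le\kappa(|u_0|^2+\sum_{m\le j}|g_m|^2)$. Sum over $j$.
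\end{proof}

\begin{lem}\label{loop}
Suppose that (\ref{filter}) and (\ref{margin}) hold and that $\Sigma_k\le\kappa\I$ on every sample path. Then there is a deterministic $\gamma_0<1$ such that, on every sample path,
\begin{equation}\label{decay}
\Sigma_k\ge c\I,\qquad\|K_k\|\le\kappa,\qquad\|F_k\cdots F_{j+1}\|\le\kappa\gamma_0^{k-j}\quad(0\le j\le k).
\end{equation}
\end{lem}
\begin{proof}
Since $\Xi_k\ge c\I$, Eq.~(\ref{joseph}) bounds $K_k$. Put $\Phi_{k,j}=F_k\cdots F_{j+1}$ and $u_j=\Phi_{k,j}^\top u$. Iterating (\ref{joseph}) with $\Pi_j\ge\Sigma_j$ yields
\[
u^\top\Sigma_ku\ge u_0^\top\Sigma_0u_0+\sum_{j=1}^k\big(|Q_{j-1}^{1/2}G_j^\top u_j|^2+c|K_j^\top u_j|^2\big).
\]
Both $G_j^\top u_j-u_j$ and $u_{j-1}-A_{j-1}^\top u_j$ have norm at most $\kappa|K_j^\top u_j|$. Lemma~\ref{adj} then gives $\sum_{j=0}^k|u_j|^2\le\kappa u^\top\Sigma_ku$. The term $j=k$ proves $\Sigma_k\ge c\I$.

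Summing over an orthonormal basis of vectors $u$ gives $\sum_{j=0}^k\|\Phi_{k,j}\|^2\le S$, with $S$ deterministic and independent of $k$. For $j\le i\le k$ we thus have $\|\Phi_{k,j}\|^2\le S\|\Phi_{k,i}\|^2$. Summing over $i$, we obtain $(k-j+1)\|\Phi_{k,j}\|^2\le S^2$. Every product of $\lceil4S^2\rceil$ consecutive factors therefore has norm at most $1/2$, which proves the decay.
\end{proof}

\subsection{Stability of the RSKF with uncertainty and delays}
Define $q_{k,s}=C_k^\top R_k^{-1}(z_k-z_{k-s})$.

\begin{thm}\label{main}
Let Assumption~\ref{as1} and (\ref{margin}) hold, and apply the RSKF to (\ref{sys}), (\ref{meas}).
\begin{enumerate}
\item[(a)] For every $\Delta A_k$ and all delay probabilities, $\Sigma_k\le\kappa\I$ and (\ref{decay}) holds.
\item[(b)] The filter is mean square stable if
\begin{equation}\label{iff}
\sup_k\big(\E|\Delta A_kx_k|^2+\E|q_{k,d_k}|^2\big)<\infty .
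\end{equation}
If $\inf_k\Prob(d_k=0)>0$, then (\ref{iff}) is also necessary.
\item[(c)] The filter is risk sensitive stable if $\E|\Delta A_kx_k|^2+\E|q_{k,s}|^2$ is bounded over the pairs $(k,s)$ with $\Prob(d_k=s)>0$. In particular, it is so whenever $\sup_k\E|x_k|^2<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) For $a_k=0$ we have $\Sigma_k=\mathcal R_k(\Pi_{k-1})$, where
\[
\mathcal R_k(P)=\big[(A_{k-1}PA_{k-1}^\top+Q_{k-1})^{-1}+C_k^\top R_k^{-1}C_k\big]^{-1}.
\]
This map is monotone, and $\mathcal R_k(tP)\le t\mathcal R_k(P)$ for $t\ge1$. Hence, for $k>l$,
\[
\Sigma_k\le(1-\theta)^{-l-1}\,\mathcal R_k\circ\cdots\circ\mathcal R_{k-l}(\Sigma_{k-l-1}).
\]
For any fixed $P>0$, the matrix $\mathcal R_k\circ\cdots\circ\mathcal R_{k-l}(P)$ is the Kalman error covariance in the nominal model without delay, with prior covariance $P$ at time $k-l-1$. It is at most the error covariance, in that model, of the weighted least squares fit of $z_i$ by $C_iA_{i,k}x_k$ over $k-l\le i\le k$. The error of this fit involves only the noises of the window. By Assumption~\ref{as1}, its covariance is at most $\kappa\I$, whatever $P$ is. For $k\le l$ use (\ref{open}). Lemma~\ref{loop} now applies.

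(b) For $a_k=0$, Eq.~(\ref{err}) and the identity $K_k=\Sigma_kC_k^\top R_k^{-1}$ give
\begin{equation}\label{err0}
e_k=\tilde e_k+\Sigma_kq_{k,d_k},\qquad\tilde e_k=F_ke_{k-1}+G_k\omega_{k-1}-K_kv_k .
\end{equation}
By (a), on every sample path,
\begin{equation}\label{path}
|e_k|\le\kappa\gamma_0^k|e_0|+\kappa\sum_{j=1}^k\gamma_0^{k-j}\big(|\omega_{j-1}|+|v_j|+|q_{j,d_j}|\big).
\end{equation}
Sufficiency follows from the triangle inequality in $L^2$.

Conversely, let $e_k$ be bounded in $L^2$. The vector $\tilde e_k$ is independent of $d_k$ and equals $e_k$ when $d_k=0$. Thus $\Prob(d_k=0)\E|\tilde e_k|^2\le\E|e_k|^2$, and $\tilde e_k$ is bounded in $L^2$. The matrices $F_k$, $K_k$, $\Sigma_k^{-1}$ and
\[
G_k^{-1}=\I+(A_{k-1}\Pi_{k-1}A_{k-1}^\top+Q_{k-1})C_k^\top R_k^{-1}C_k
\]
are bounded by (a). Solving (\ref{err0}) for $\omega_{k-1}$ and $q_{k,d_k}$ proves (\ref{iff}).

(c) In (\ref{path}), bound $|q_{j,d_j}|$ by the sum of $|q_{j,s}|$ over those $s$ with $\Prob(d_j=s)>0$. All the vectors that appear are then Gaussian with bounded second moments, so $\|e_k\|_\psi$ is bounded. For the last claim, note that $\Delta A_kx_k=x_{k+1}-A_kx_k-w_k$.
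\end{proof}

\begin{rem}
Without delays, (\ref{iff}) reduces to $\sup_k\E|\Delta A_kx_k|^2<\infty$. Condition (\ref{old}) is thus unnecessary when the actual state is bounded. It is insufficient when only the nominal state is bounded. For the scalar system $A=0.9$, $\Delta A=0.2$, $C=Q=R=1$ and $l=1$, we have $O^{-1}\Delta O\approx-0.1$, but (\ref{iff}) fails.
\end{rem}

\begin{rem}
The margin (\ref{margin}) cannot be relaxed to the inequality $2\mu_k\Sigma_k<\I$ used in \cite[Theorem~5]{tiwari}. Take $A=1/2$ and $Q=R=1$, with $C_k=1$ for even $k$ and $C_k=0$ for odd $k$. Choose $2\mu_k\Sigma_k=1-1/(k+2)$. For even $k\ge2$ we get $\Sigma_k\ge1/2$ and $\Sigma_{k+1}\ge(k+2)/8$.
\end{rem}

\subsection{Stability of the delay compensating filter}

\begin{thm}\label{rd}
Let Assumption~\ref{as1} hold, and let $\|A_{k,j}\|\le\kappa\gamma^{k-j}$ for $j\le k$, where $0<\gamma<1$. Let (\ref{margin}) hold with $\theta<1-\gamma^2$. Then, for all $a_k\in[0,1]$ and all true delay probabilities, the RSKF-RD satisfies $\Sigma_k\le\kappa\I$ and (\ref{decay}). If also $\sup_k\E|x_k|^2<\infty$, it is risk sensitive stable. For $\theta\ge1-\gamma^2$, the sequence $\Sigma_k$ can be unbounded.
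\end{thm}
\begin{proof}
Since $\gamma^2/(1-\theta)<1$, iterating (\ref{open}) bounds $\Sigma_k$, and Lemma~\ref{loop} applies. The forcing term in (\ref{err}) has norm at most $|\omega_{k-1}|+\kappa(|x_{k-1}|+\sum_{s=0}^D|z_{k-s}|)$. It is bounded in $\|\cdot\|_\psi$ when the state is bounded in $L^2$. By (\ref{decay}), so is $e_k$.

For the last claim, take $A=-\gamma$, $C=Q=R=1$, $a_k=\gamma/(1+\gamma)$ and $2\mu_k\Sigma_k=\theta$. Then $H_k=0$, $\Xi_k\ge1$ and $G_k^2+K_k^2\ge1/2$. Eq.~(\ref{joseph}) gives $\Sigma_k\ge\gamma^2\Sigma_{k-1}/(1-\theta)+1/2\ge\Sigma_{k-1}+1/2$.
\end{proof}

\begin{rem}
The bounds are pathwise, so the correlation caused by repeated measurements, which prevents a proof in \cite[Section~4.2]{tiwari}, plays no role. The design value $a_k$ need not equal the true latency probability.
\end{rem}

\section{Existence of a risk sensitive stable estimator}

From here on, $A$, $C$, $Q$ and $R$ are constant. Assumption~\ref{as1} then says that $A$ is invertible, $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable and $R>0$. We take $D\ge1$. The delays are identically distributed with law $\pi=(\pi_0,\dots,\pi_D)$, and \emph{every delay law is assumed to satisfy $\pi_0\pi_D>0$}. We put $\pi_i=0$ for $i\notin\{0,\dots,D\}$. For a finite word $d$ of delays, $\pi(d)=\prod_j\pi_{d_j}$, and $d+s$ is the word with letters $d_j+s$.

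The next lemma is a two point bound in the manner of Le Cam \cite{lecam}, applied to the time shift.

\begin{lem}\label{shift}
Let $\Delta A_k=0$ and $1\le s\le D$. There are $c>0$ and a solution $x^\circ$ of (\ref{sys}), with a centered nondegenerate Gaussian initial state, having the following property. For all delay laws $\pi,\pi'$, every estimator, every convex even function $\ell\ge0$ and every $k\ge1$,
\[
\E_\pi\ell(e_k)+\E_{\pi'}\ell(e_k)\ge c\,\Theta_k\,\E\,\ell\Big(\frac{x^\circ_k-x^\circ_{k-s}}2\Big),\qquad
\Theta_k=\sum_{d\in\{0,\dots,D-s\}^k}\min\{\pi(d),\pi'(d+s)\}.
\]
\end{lem}
\begin{proof}
Both $x_{-D}$ and $x_{s-D}$ are nondegenerate Gaussian vectors. For small $\sigma$ and $c$, both densities dominate $c$ times the density of $\mathcal N(0,\sigma\I)$. Let $(x^\circ,z^\circ)$ solve (\ref{sys}) with this initial law. By time invariance, the laws of $(x_t,z_t)_{t\ge-D}$ and $(x_{t+s},z_{t+s})_{t\ge-D}$ both dominate $c$ times the law of $(x^\circ_t,z^\circ_t)_{t\ge-D}$.

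Fix $d\in\{0,\dots,D-s\}^k$, and let $\varphi$ be the estimate computed from the data $(z^\circ_{j-d_j-s})_{j=1}^k$. Given the delay word $d+s$, the first domination bounds the expected loss below by $c\,\E\ell(x_k^\circ-\varphi)$. Given the word $d$, the second bounds it below by $c\,\E\ell(x^\circ_{k-s}-\varphi)$. Since $\ell$ is convex and even,
\[
\ell(x_k^\circ-\varphi)+\ell(x^\circ_{k-s}-\varphi)\ge2\ell\big((x_k^\circ-x_{k-s}^\circ)/2\big).
\]
Multiply by $\min\{\pi(d),\pi'(d+s)\}$ and sum over $d$.
\end{proof}

\begin{lem}\label{incr}
Let $\Delta A_k=0$, and let $h$ be a complex eigenvector of $A$, with eigenvalue $\lambda$, in the range of $J=A^s-\I$. Then, for $k\ge s$,
\[
\Cov(x_k-x_{k-s})\ge c\sum_{i=0}^{k-s}|\lambda|^{2i}\,hh^* .
\]
The same holds for $x^\circ$.
\end{lem}
\begin{proof}
As $\Cov(x_0)>0$, Lemma~\ref{adj} with $g_j=0$ gives $\Cov(x_t)\ge c\sum_{i=0}^tA^i(A^i)^\top$. The increment $x_k-x_{k-s}$ is $Jx_{k-s}$ plus independent noise. Write $h=Jh'$. Then $JA^ih'=\lambda^ih$, so $JA^i(JA^i)^\top\ge|h'|^{-2}|\lambda|^{2i}hh^*$. Sum over $i$.
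\end{proof}

\begin{thm}\label{dich}
For the time invariant system of this section with $\Delta A_k=0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A^i(A^s-\I)\to0$ as $i\to\infty$, for every $s$ with $\pi_s>0$.
\item[(b)] Every RSKF obeying (\ref{margin}) is risk sensitive stable and, for some $\mu>0$, satisfies $\sup_k\frac1k\log\E\exp(\mu\sum_{i=1}^k|e_i|^2)<\infty$.
\item[(c)] Some estimator is risk sensitive stable.
\item[(d)] Some estimator that is affine in $y_{1:k}$ is mean square stable.
\end{enumerate}
If (a) fails, there is $\kappa$ such that $\E\exp(\mu|e_k|^2)=\infty$ for every estimator, every $\mu>0$ and all $k\ge D+\kappa/\mu$. For $D=1$, condition (a) means that $A^k$ converges.
\end{thm}
\begin{proof}
The range of $A^s-\I$ is invariant under $A$. The limit in (a) is zero exactly when $A$ has spectral radius less than one on this range, and the convergence is then geometric. This proves the statement about $D=1$.

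Assume (a). Put $\zeta_j=|w_j|+|v_j|$ for $j>-D$, and $\zeta_{-D}=1+|x_{-D}|+|w_{-D}|+|v_{-D}|$. These variables are independent and bounded in $\|\cdot\|_\psi$. Expanding $(A^s-\I)x_{k-s}$ in the initial state and the noises gives, for $\pi_s>0$,
\[
|z_k-z_{k-s}|\le\kappa\sum_{j=-D}^k\gamma_1^{k-j}\zeta_j,\qquad\gamma_1<1.
\]
By (\ref{path}), $|e_k|$ obeys a bound of the same form. Hence $\|e_k\|_\psi$ is bounded. Young's convolution inequality gives $\sum_{i=1}^k|e_i|^2\le\kappa\sum_{j=-D}^k\zeta_j^2$, so the expectation in (b) is at most $2^{k+D+1}$ for small $\mu$. This proves (b). Clearly (b) implies (c). It also implies (d), since the RSKF with $\mu_k=0$ is affine.

Now let (a) fail for some $s\ge1$. Then Lemma~\ref{incr} applies with $|\lambda|\ge1$. The Gaussian vector $x_k^\circ-x_{k-s}^\circ$ has variance at least $c(k-s+1)$ in some direction. Therefore $\E\exp(\mu|x_k^\circ-x_{k-s}^\circ|^2/4)=\infty$ for $k\ge D+\kappa/\mu$. Apply Lemma~\ref{shift} with $\pi'=\pi$ and $\ell(e)=\exp(\mu|e|^2)$. Since $\Theta_k\ge\min(\pi_0,\pi_s)^k>0$, the expected loss is infinite, and (c) fails.

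It remains to exclude (d). Suppose that $\hat x_k=b+\sum_{j=1}^kW_jy_j$ is mean square stable, where $b$ and $W_j$ depend on $k$. Write $y_j=\sum_r\pi_rz_{j-r}+\tilde y_j$. Given the whole trajectory $(x,z)$, the $\tilde y_j$ are independent and centered, with covariance at least $\pi_0\pi_s(z_j-z_{j-s})(z_j-z_{j-s})^\top$. By Lemma~\ref{incr} and $R>0$,
\[
\E\,\tilde y_j\tilde y_j^\top\ge c\big(\I+(j-s)_+\,Chh^*C^\top\big).
\]
Fix a real $u$ with $u^\top h\ne0$. Put $f_j=W_j^\top u$ for $1\le j\le k$, $f_j=0$ otherwise, and $\bar f_t=\sum_r\pi_rf_{t+r}$. Define
\[
u_k=u-C^\top\bar f_k,\qquad u_{t-1}=A^\top u_t-C^\top\bar f_{t-1}\quad(-D<t\le k).
\]
Substituting (\ref{sys}) gives
\[
u^\top e_k=-u^\top b+u_{-D}^\top x_{-D}+\sum_{t=1-D}^k\big(u_t^\top w_{t-1}-\bar f_t^\top v_t\big)-\sum_{j=1}^kf_j^\top\tilde y_j ,
\]
and the random terms are mutually uncorrelated. As the variance is bounded,
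\begin{equation}\label{var}
|u_{-D}|^2+\sum_{t=1-D}^ku_t^\top Qu_t+\sum_{j=1}^k\big(|f_j|^2+(j-s)_+|f_j^\top Ch|^2\big)\le\kappa .
\end{equation}
Lemma~\ref{adj}, with the time origin moved to $-D$, yields $\sum_t|u_t|^2\le\kappa$ uniformly in $k$. On the other hand, (\ref{var}) shows that $\bar f_{k-i}^\top Ch\to0$ as $k\to\infty$, for each fixed $i$. The recursion for $u_t$ then gives $u_{k-i}^\top h\to\lambda^iu^\top h$ for each fixed $i$. Since $|\lambda|\ge1$, this contradicts the bound on $\sum_t|u_t|^2$.
\end{proof}

\section{Estimation of an unstable system with unknown latency probability}

When condition (a) of Theorem~\ref{dich} fails, a nonlinear estimator may still have bounded moments. We allow the delay law to be an unknown member of a known finite set $\mathcal P$, as in a grid search for the latency probability. Let $\rho$ be the spectral radius of $A$, and define
\begin{equation}\label{chi}
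\chi=\max_{\pi,\pi'\in\mathcal P}\ \max_{1\le s\le D}\ \min_{0\le\beta\le1}\ \sum_{i:\ \pi_i\pi'_{i+s}>0}\pi_i^{1-\beta}(\pi'_{i+s})^\beta .
\end{equation}
Thus $-\log\chi$ is the least Chernoff information \cite{chernoff} between a delay law and a shifted delay law. Taking $s=D$ shows that $\chi>0$, and taking $\beta=0$ shows that $\chi<1$.

\begin{assum}\label{as2}
For every $m\ge1$, no eigenvector of $A^m$ with an eigenvalue of modulus greater than one lies in $\ker C$.
\end{assum}

This holds if $C$ has full column rank. It also holds if no ratio of two distinct eigenvalues outside the closed unit disc is a root of unity, because the eigenvectors in question are then eigenvectors of $A$. Such ratios are also the source of the exceptional cases for packet losses \cite{park}. Eigenvalues of modulus at most one are not restricted.

\begin{thm}\label{thr}
Consider the time invariant system of Section~4, with delay law in $\mathcal P$.
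\begin{enumerate}
\item[(a)] If $\Delta A_k=0$ and $\rho>1$, then every estimator satisfies, for all $p\ge1$,
\[
\liminf_{k\to\infty}\frac1k\log\max_{\pi\in\mathcal P}\E_\pi|e_k|^p\ge\log(\rho^p\chi).
\]
\item[(b)] Let Assumption~\ref{as2} hold and let $\sup_k\E|\Delta A_kx_k|^2<\infty$. For all $\pi\in\mathcal P$ and $p\ge1$, Algorithm~\ref{alg} satisfies $\sup_k\E_\pi|e_k|^p<\infty$ if $\rho^p\chi<1$. If $\rho^p\chi\ge1$, it satisfies
\[
\limsup_{k\to\infty}\frac1k\log\E_\pi|e_k|^p\le\log(\rho^p\chi).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{rem}
For $D=1$ and a known latency probability, $\chi=\min(\alpha,1-\alpha)$. For a finite set of values with extremes $\alpha_{\min}$ and $\alpha_{\max}$, it is $\min(\alpha_{\max},1-\alpha_{\min})$. For the uniform law on $\{0,\dots,D\}$, it is $D/(D+1)$. Part (a) covers the RSKF-RD, so observability and controllability alone do not imply its stability.
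\end{rem}

\subsection{Construction of the estimator}
Let $P_-$, $P_0$ and $P_+$ be the spectral projections of $A$ for the eigenvalues inside, on and outside the unit circle. The component $P_-x_k$ is estimated by zero.

For $P_0x_k$ we use repeated measurements. Choose integers $0\le t_1<\dots<t_n$, with gaps greater than $D$, such that $\bigcap_i\ker CA^{t_i}=\{0\}$. They can be chosen one at a time, because for $\xi\ne0$ observability and invertibility give $CA^t\xi\ne0$ for infinitely many $t$. Put $T=t_n+D+1$. A time $t\ge1$ is an \emph{anchor} if $y_{t+t_i}=y_{t+t_i+D}$ for all $i$.

For $P_+x_k$ we decode the delays on windows of all lengths. For $L\ge2$, put
\[
N_L=\lceil\log L\rceil,\qquad b_L=e^{\sqrt L},\qquad r_L=\rho^Lb_L^3 .
\]
For $L\le k$, the window is $\mathcal W=\{k-L+1,\dots,k\}$. A \emph{frame} is a set $B\subset\mathcal W$ of $N_L$ consecutive times, and $t_B$ is its last element. A word $\hat d\in\{0,\dots,D\}^{\mathcal W}$ is \emph{admissible} if, for every frame $B$,
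\begin{equation}\label{adm}
\min_\xi\sum_{j\in B}\big|y_j-CA^{j-\hat d_j-t_B}\xi\big|^2\le b_L^2 .
\end{equation}
The minimizer of least norm is denoted by $\xi_B$. The window length is selected by Lepski's rule \cite{lepski}.

\begin{algorithm}[ht]
\caption{State estimate at time $k$}\label{alg}
\begin{enumerate}
\item Find the latest anchor $t\le k-T$, and let $\xi$ minimize $\sum_i|y_{t+t_i}-CA^{t_i}\xi|^2$. If there is none, put $t=0$ and $\xi=0$. Set $\hat x_k^0=P_0A^{k-t}\xi$. If $\rho\le1$, return $\hat x_k^0$.
\item For $2\le L\le k$, choose an admissible $\hat d$ and $\pi'\in\mathcal P$ that maximize $\pi'(\hat d)$, breaking ties in a fixed order. Set $\bar x_L=P_+\xi_B$ for the frame with $t_B=k$. Set $\bar x_L=0$ if no word is admissible, and also for $L>k$.
\item Let $\hat L$ be the least $L\ge2$ such that $|\bar x_L-\bar x_{L'}|\le2r_{L'}$ for all $L'>L$.
\item Return $\hat x_k=\hat x_k^0+\bar x_{\hat L}$.
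\end{enumerate}
\end{algorithm}

\begin{rem}
The algorithm uses only $A$, $C$ and $\mathcal P$. Step~3 needs only $L,L'\le k+1$. Since (\ref{adm}) constrains $N_L$ consecutive letters, Step~2 is a dynamic program with at most $(D+1)^{N_L}$ states. For a fixed model, the number of real arithmetic operations at time $k$ is therefore polynomial in $k$. The constants in our error bounds are very large, and we make no claim about accuracy on short horizons. The exact equality test in Step~1 is needed only if $A$ has eigenvalues on the unit circle.
\end{rem}

\section{Illustrative problems}
The following conclusions are analytical. In each problem, $D=1$ and $0<\alpha<1$.

\subsection{Problem 1}
The first test system of \cite{tiwari} is
\[
A+\Delta A=\begin{bmatrix}0&-0.5\\1&1+\delta\end{bmatrix},\qquad
Q=\begin{bmatrix}-6\\1\end{bmatrix}\begin{bmatrix}-6&1\end{bmatrix},\qquad
C=\begin{bmatrix}-10&1\end{bmatrix},
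\]
with $R=3.6$ and nominal value $\delta=0$. The characteristic polynomial is $\lambda^2-(1+\delta)\lambda+0.5$. For $-2.5<\delta<0.5$ the state is bounded in mean square. The RSKF is then risk sensitive stable for every $\theta<1$. Since $\gamma^2=1/2$, the RSKF-RD is so for $\theta<1/2$.

For any other $\delta$, there is an eigenvalue outside the unit circle, or an eigenvalue $\pm1$ that is reached by the noise. The state is then unbounded in mean square. By the first row of the dynamics, so is its second component, and (\ref{iff}) fails. Hence $(-2.5,0.5)$ is exactly the range of uncertainty that the RSKF tolerates.

\subsection{Problem 2}
Consider the constant turn rate model of \cite{tiwari}, with position measurements, a known turn rate and controllable process noise. Let the turn angle per sample be $\phi\in(0,2\pi)$. Then $A$ has the eigenvalues $1,1,e^{\pm\mathrm i\phi}$, and $A^k$ does not converge. By Theorem~\ref{dich}, no affine filter is mean square stable. For each fixed $\mu>0$, every estimator eventually has $\E\exp(\mu|e_k|^2)=\infty$. However, $\rho=1$, so Algorithm~\ref{alg} keeps every moment of the error bounded.

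\subsection{Problem 3}
Let $\Delta A_k=0$ and let Assumption~\ref{as2} hold. If $\alpha=0.1$ is known, the critical spectral radius for mean square stability is $\sqrt{10}\approx3.16$. If one estimator must work for both $\alpha=0.1$ and $\alpha=0.9$, it falls to $\sqrt{10/9}\approx1.05$. With time stamps, a scalar system has no such limit, since $A^{d_k}y_k/C$ has a bounded error.

Assumption~\ref{as2} cannot be dropped. Take $A=\operatorname{diag}(2,-2)$, $C=[1\ 1]$, $Q=\Cov(x_{-1})=\I$ and $\alpha=0.1$. For even $k$, the delay word $1010\cdots10$ has probability $0.3^k$ and delivers only samples from even times. These are independent of the difference of the two components of $x_k$, whose variance is at least $4^k$. Every estimator therefore has $\E|e_k|^2\ge c\,(1.2)^k$ for even $k$, although $\rho^2\chi=0.4$.

\section{Conclusion}
Under a fixed margin on the risk parameter and a probability of no delay that stays away from zero, condition (\ref{iff}) characterizes the mean square stability of the RSKF with model uncertainty and random delays. For exactly known time invariant systems with identically distributed delays, the RSKF is risk sensitive stable whenever any estimator is. Outside this class, affine filters fail. Under Assumption~\ref{as2}, a nonlinear estimator keeps the $p$th moment bounded when $\rho^p\chi<1$, and no estimator does so when $\rho^p\chi>1$. Boundedness at equality, and the threshold for systems that violate Assumption~\ref{as2}, are not settled here.

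\appendix
\section{Proof of Theorem~\ref{thr}}\label{app}

\subsection{The lower bound}
Let $\pi,\pi',s,\beta$ attain (\ref{chi}). On the indices of that sum, define the probability vector $\nu_i=\pi_i^{1-\beta}(\pi'_{i+s})^\beta/\chi$. Put $U=\sum_i\nu_i\log\pi_i$ and $V=\sum_i\nu_i\log\pi'_{i+s}$. With $\mathsf H$ denoting entropy,
\[
\mathsf H(\nu)+(1-\beta)U+\beta V=\log\chi .
\]
The logarithm of the sum in (\ref{chi}) has derivative $V-U$ at the minimizer $\beta$. Thus $U=V$ if $0<\beta<1$, $U\le V$ if $\beta=0$, and $V\le U$ if $\beta=1$. In each case, $(1-\beta)U+\beta V=\min(U,V)$.

Take a type of words of length $k$ that is within $O(1/k)$ of $\nu$ and is supported on the same indices. It contains $\exp(k\mathsf H(\nu)+o(k))$ words. Each has $\min\{\pi(d),\pi'(d+s)\}=\exp(k\min(U,V)+O(1))$. Hence $\Theta_k\ge\chi^ke^{-o(k)}$.

Let $h$ be an eigenvector with $|\lambda|=\rho>1$. It lies in the range of $A^s-\I$, since $\lambda^s\ne1$. Lemma~\ref{incr} and Gaussianity give $\E|x_k^\circ-x_{k-s}^\circ|^p\ge c\rho^{pk}$ for $k\ge s$. Lemma~\ref{shift} with $\ell(e)=|e|^p$ proves part (a).

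\subsection{The modes inside and on the unit circle}
Assume from now on the hypotheses of part (b), and fix the true law $\pi\in\mathcal P$. We have $x_{j+1}=Ax_j+\omega_j$, and $\omega_j$, $v_j$ are bounded in $\|\cdot\|_\psi$. As $\|P_-A^i\|$ decays geometrically, all moments of $P_-x_k$ are bounded.

Since $R>0$, the vectors $z_j$ are almost surely distinct. Also $j-d_j\le j\le j+D-d_{j+D}$. Hence, almost surely, $y_j=y_{j+D}$ holds exactly when $d_j=0$ and $d_{j+D}=D$, and then $y_j=z_j$. The anchors are thus determined by the delays. A given time is an anchor with probability $(\pi_0\pi_D)^n$, and these events are independent for times spaced $T$ apart. The time $t$ of Step~1 therefore satisfies
\[
\Prob(k-t>jT)\le\big(1-(\pi_0\pi_D)^n\big)^j .
\]

Condition on the delays, which are independent of the trajectory. At an anchor, $\xi-x_t$ is a fixed linear combination of the $\omega_j$ and $v_j$ with $t\le j\le t+t_n$. If there is no anchor, it equals $-x_0$. In both cases it is bounded in $L^p$. Moreover,
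\[
P_0x_k-\hat x_k^0=P_0A^{k-t}(x_t-\xi)+\sum_{j=t}^{k-1}P_0A^{k-1-j}\omega_j,\qquad\|P_0A^i\|\le\kappa(1+i)^{n-1}.
\]
The conditional $L^p$ norm of this error is at most $\kappa(1+k-t)^n$. Averaging over the delays gives $\sup_k\E|P_0x_k-\hat x_k^0|^p<\infty$. This proves part (b) when $\rho\le1$.

\subsection{The unstable modes on one window}
Let $\rho>1$. By Assumption~\ref{as2}, the unobservable subspace of $(A^m,C)$ is contained in $\ker P_+$. So $P_+$ factors through the observability matrix of this pair, and
\begin{equation}\label{rigid}
|P_+\xi|\le\kappa_m\max_{0\le i<n}|CA^{mi}\xi|\qquad\text{for all }\xi\text{ and all }m\ge1.
\end{equation}

We also use Szemer\'edi's theorem \cite{szemeredi}: for every $\varepsilon'>0$ and $n$, there is $M$ such that each subset of $\{1,\dots,M\}$ with at least $\varepsilon'M$ elements contains an arithmetic progression of $n$ distinct terms. The idea of reducing a switched observation problem to a subsampled one along a progression goes back to Babaali and Egerstedt \cite{babaali}, who used van der Waerden's theorem.

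\begin{lem}\label{window}
Let $\varepsilon_{k,L}=\Prob(|P_+x_k-\bar x_L|>r_L)$. For every $\eta>0$ there is $\kappa_\eta$ such that $\varepsilon_{k,L}\le\kappa_\eta(\chi+\eta)^L$ for all $2\le L\le k$. For $L>k$, we have $\varepsilon_{k,L}\le\kappa e^{-L^2}$.
\end{lem}
\begin{proof}
For $L>k$ we have $\bar x_L=0$ and $\|P_+x_k\|_\psi\le\kappa L^n\rho^L$. Thus $\varepsilon_{k,L}\le2\exp(-cb_L^6L^{-2n})$, which gives the second claim.

Let $L\le k$. Fix $\varepsilon\in(0,1/4)$, and take $M$ from Szemer\'edi's theorem with $\varepsilon'=\varepsilon/(D+1)^2$. We write $\poly(L)$ for a bound $\kappa L^\kappa$, where $\kappa$ may depend on $\varepsilon$ but not on $k$ or $L$. We may assume that $L$ exceeds any bound depending only on $\varepsilon$ and the model, since smaller $L$ are absorbed in $\kappa_\eta$. In particular, $N_L\ge2M$ and $M\le\varepsilon L$.

Let $\mathcal G$ be the event that $|\omega_j|\le L$ and $|v_j|\le L$ for all $k-L-D<j\le k$. Then $\Prob(\mathcal G^c)\le\kappa Le^{-cL^2}$. Steps 1--3 take place on $\mathcal G$.

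\emph{Step 1: the true word is admissible.} We have $\|A^i\|\le\poly(L)$ for $|i|\le N_L+D$. Running the dynamics backward from $t_B$ gives
\[
|y_j-CA^{j-d_j-t_B}x_{t_B}|\le\poly(L)\qquad(j\in B)
\]
for every frame $B$. So the true word $d$ on $\mathcal W$ is admissible. The pair selected by the algorithm then satisfies $\pi'(\hat d)\ge\pi(d)$. By (\ref{adm}), it also satisfies
\begin{equation}\label{two}
\big|CA^{j-t_B}\big(A^{-\hat d_j}\xi_B-A^{-d_j}x_{t_B}\big)\big|\le2b_L\qquad(j\in B).
\end{equation}

\emph{Step 2: each fit is close to a time shift of the state.} Starting from the right end, cut $\mathcal W$ into cells of $M$ consecutive times, leaving fewer than $M$ times over. Give time $j$ the color $(d_j,\hat d_j)$. Call a color \emph{frequent} in a cell if it occurs there at least $\varepsilon'M$ times. Every cell has a frequent color, and at most $\varepsilon M$ of its times have a color that is not frequent.

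Let $(i,i')$ be frequent in a cell contained in a frame $B$. This color occupies an $n$-term progression with some first term $j_0\in B$ and difference $m\le M$. Along it, (\ref{two}) and (\ref{rigid}) give
\[
\big|P_+A^{j_0-t_B}\big(A^{-i'}\xi_B-A^{-i}x_{t_B}\big)\big|\le2\kappa_mb_L .
\]
Multiplying by $A^{t_B-j_0+i'}$, we obtain
\begin{equation}\label{local}
\big|P_+\xi_B-A^{i'-i}P_+x_{t_B}\big|\le\poly(L)\,b_L .
\end{equation}

\emph{Step 3: a large error forces one shift on the whole window.} Suppose first that $|P_+x_t|\le b_L^2$ for some $t\in\mathcal W$. Running the dynamics forward gives $|P_+x_k|\le\poly(L)\rho^Lb_L^2$. By (\ref{local}) for the last cell and the last frame, $|\bar x_L|$ obeys a bound of the same form. The error is then at most $r_L$.

Suppose instead that $|P_+x_t|>b_L^2$ for all $t\in\mathcal W$. For distinct $s,s'\in\{-D,\dots,D\}$, the matrix $A^s-A^{s'}$ is invertible on the range of $P_+$. Hence $|(A^s-A^{s'})P_+x_{t_B}|\ge cb_L^2$. For large $L$, inequality (\ref{local}) therefore cannot hold in one frame with two different values of $i'-i$. Any two adjacent cells lie in a common frame. Consequently, all frequent colors of all cells have the same difference $i'-i=s$. If $s=0$, then (\ref{local}) for the last frame again bounds the error by $r_L$.

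Thus, on $\mathcal G$, an error larger than $r_L$ implies that there are $s$ with $0<|s|\le D$ and $\mathcal S\subset\mathcal W$ with $|\mathcal S|\le2\varepsilon L$ such that $\hat d_j=d_j+s$ for all $j\in\mathcal W\setminus\mathcal S$. Let $\pi_*$ be the least positive entry of $\pi$. From $\pi'(\hat d)\ge\pi(d)$ we obtain, almost surely,
\begin{equation}\label{lr}
\prod_{j\in\mathcal W\setminus\mathcal S}\frac{\pi'_{d_j+s}}{\pi_{d_j}}\ge\pi_*^{2\varepsilon L}.
\end{equation}

\emph{Step 4: the probability of a wrong shift.} For fixed $(s,\pi',\mathcal S)$, the event (\ref{lr}) involves only the independent delays. By (\ref{chi}), there is $\beta\in[0,1]$ with
\[
\sum_{i:\ \pi_i\pi'_{i+s}>0}\pi_i^{1-\beta}(\pi'_{i+s})^\beta\le\chi .
\]
For negative $s$, this follows by exchanging $\pi$ with $\pi'$ and $\beta$ with $1-\beta$. Apply Markov's inequality to the $\beta$th power of the product in (\ref{lr}), on the event that the product is positive. It bounds the probability of (\ref{lr}) by $\pi_*^{-2\varepsilon L}\chi^{(1-2\varepsilon)L}$.

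There are at most $e^{L\mathsf H_2(2\varepsilon)}$ sets $\mathcal S$, where $\mathsf H_2$ is the binary entropy. A union bound gives
\[
\varepsilon_{k,L}\le\kappa Le^{-cL^2}+2D|\mathcal P|\Big(e^{\mathsf H_2(2\varepsilon)}\pi_*^{-2\varepsilon}\chi^{1-2\varepsilon}\Big)^L .
\]
The expression in parentheses tends to $\chi$ as $\varepsilon\to0$. Choosing $\varepsilon$ small in terms of $\eta$ completes the proof.
\end{proof}

\subsection{Selection of the window}
Let $\Lambda$ be the least $L\ge2$ such that $|P_+x_k-\bar x_{L'}|\le r_{L'}$ for all $L'\ge L$. It is finite, because $r_L$ increases to infinity and $\bar x_L=0$ for $L>k$. The length $\Lambda$ passes the test in Step~3 of Algorithm~\ref{alg}, so $\hat L\le\Lambda$. Hence
\[
|P_+x_k-\bar x_{\hat L}|\le|P_+x_k-\bar x_\Lambda|+|\bar x_\Lambda-\bar x_{\hat L}|\le3r_\Lambda .
\]
For $L\ge2$ we have $\Prob(\Lambda=L+1)\le\varepsilon_{k,L}$. By Lemma~\ref{window}, for every $\eta>0$,
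\[
\E|P_+x_k-\bar x_{\hat L}|^p\le3^p\Big(r_2^p+\sum_{L\ge2}r_{L+1}^p\varepsilon_{k,L}\Big)
\le\kappa+\kappa_\eta\sum_{L=2}^ke^{3p\sqrt{L+1}}\big(\rho^p(\chi+\eta)\big)^L .
\]
If $\rho^p\chi<1$, a small $\eta$ makes the right side bounded in $k$. Otherwise, its exponential growth rate is at most $\log(\rho^p(\chi+\eta))$, and we let $\eta\to0$. The other two components of the error have bounded moments, so part (b) follows. \qed

\end{document}
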